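\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wh}{\widehat}

\title{Expected spectral clusterings of corrupted data: consistency and optimal rates for general similarity functions}
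\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When spectral clustering is applied to corrupted data, the clusters are random sets whose expectations can be approximated by Monte Carlo sampling. D\"olz and Weygandt studied the consistency of these approximations for the Gaussian similarity function and for data which are perturbed, but neither lost nor added. They left the case of the Vorob'ev expectation open.

We prove almost sure consistency for every continuous, positive, positive semidefinite similarity function on a compact metric space, for perturbed, missing, and additional data, and without a uniform spectral gap. The result includes the Vorob'ev expectation, even when it is not unique. We also derive non-asymptotic, dimension-free error bounds. For $n$ data points, $M$ samples, and sensitivity and margin exponents $\alpha,\beta\in(0,1]$, the error for the Vorob'ev expectation is of order $n^{-\alpha\beta/2}+M^{-\beta/2}$, and we show that no estimator attains a better worst-case order.
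\end{abstract}

\section{Introduction}
\subsection{Motivation}
Spectral bi-clustering splits a data set according to the sign of the second eigenvector of a graph Laplacian. If the data are noisy, incomplete, or polluted by spurious points, the outcome is a random set. D\"olz and Weygandt \cite{DW} proposed to summarize this set by its coverage function, its expected misclustering rate, and three set-valued means: the Vorob'ev expectation, the oriented distance function (ODF) expectation, and the spectral expectation. Each is computed from $M$ simulated corruptions of a reference data set with $n$ points. To rely on these summaries, one needs to know whether they converge as $n$ and $M$ grow, and how fast.

\subsection{Data space versus data set}
The eigenvector extends to a function on the whole data space, so the summaries can be formed in two places. The analysis in \cite{DW} forms them on the data space, with volumes measured by the unknown data distribution. The algorithms form them on the reference data set, with volumes measured by counting. In the second case the same points serve for clustering and for evaluation. We treat both versions together.

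\subsection{Related work}
The closest result is \cite[Theorem 5.6]{DW}. It states consistency as $n,M\to\infty$ for the mean eigenfunction, the coverage function, and the ODF and spectral expectations, and as $M\to\infty$ with $n$ fixed for the misclustering rate. It assumes a Gaussian similarity function, a spectral gap which is uniform over the perturbations, and no missing or additional data. It gives no rates for the coverage function or the set-valued means. The Vorob'ev expectation and other similarity functions are named there as directions for further work.

For a single independent sample, the consistency of spectral clustering is due to von Luxburg, Belkin, and Bousquet \cite{VBB}. The idea of comparing empirical and limit operators on a common reproducing kernel Hilbert space is taken from Rosasco, Belkin, and De Vito \cite{RBD}. Their smoothness assumption for the normalized Laplacian was removed in the analysis of mixture models in \cite{SWY}, and uniform bounds of order $n^{-1/2}$ for eigenfunctions were obtained by Sobolev space methods in \cite{ZXS}. Our Lemma~\ref{lem:pert} is a variant of these arguments. These articles do not consider expectations of random clusters.

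For exact independent copies of a random set, Kovyazin \cite{Kov} and Heinrich, Stoica, and Tran \cite{HST} proved consistency of the empirical Vorob'ev expectation. The theorems in \cite{HST} allow a grid discretization and require that the coverage function has no plateau at the critical level. An error bound for level sets at a fixed level is given in \cite[Proposition 2.4]{HST}. The ODF expectation and its consistency are treated in \cite{JS10,JS12}, using a condition on local extrema from \cite{Mol98}, which we also need. Our passage from pointwise bounds to level sets follows the margin technique for plug-in estimators \cite{AT,RV}; see \cite{CGR} for the qualitative version.

\subsection{Contributions}
We improve \cite[Theorem 5.6]{DW} in three ways.
\begin{enumerate}
\item We prove almost sure consistency of all five summaries in the joint limit $n,M\to\infty$ (Theorem~\ref{thm:cons}). This covers general similarity functions, missing and additional data, and gaps which may be arbitrarily small. It settles the Vorob'ev case, with no condition on plateaus.
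\item We prove dimension-free error bounds for all $n$ and $M$, without logarithmic factors (Theorem~\ref{thm:rates}). In regular situations all errors are of order $n^{-1/2}+M^{-1/2}$.
\item We prove matching minimax lower bounds (Theorem~\ref{thm:lower}). They hold for all exponents in $(0,1]$ for the coverage function and the Vorob'ev expectation, and for sensitivity exponent one for the other two means.
\end{enumerate}
Our statements on the coverage function and the ODF expectation contain conditions on the zeros of the eigenfunction which do not appear in \cite{DW}. We show by an example that both statements are false without such conditions, even for the Gaussian similarity function.

\subsection{Outline}
Section~\ref{sec:spec} contains a perturbation bound for spectral clustering. Section~\ref{sec:exp} introduces the corruption model and the expectations, and Section~\ref{sec:mc} their estimators. Consistency and rates are proved in Section~\ref{sec:cons}. Section~\ref{sec:ex} gives the lower bounds and the counterexample, and Section~\ref{sec:concl} concludes.

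\section{Spectral clustering on different data sets}\label{sec:spec}
\subsection{Spectral partitioning of a measure}
\begin{assumption}\label{ass:kernel}
Let $\calX$ be a compact metric space, $P$ a Borel probability measure with support $\calX$, and $x_1,x_2,\ldots$ independent with law $P$. The similarity function $k\colon\calX\times\calX\to\bbR$ is symmetric, positive semidefinite, and continuous, with $0<\ell\le k\le1$.
\end{assumption}
The upper bound on $k$ is only a normalization. We write $X_n=(x_1,\ldots,x_n)$ and $P_n=n^{-1}\sum_{i\le n}\delta_{x_i}$, and $\|\cdot\|_\infty$ is the supremum norm on $\calX$. For a probability measure $\mu$ on $\calX$ set
\[
d_\mu(x)=\int k(x,y)\dd\mu(y),\qquad
\calT_\mu\varphi(x)=\int\frac{k(x,y)}{\sqrt{d_\mu(x)d_\mu(y)}}\,\varphi(y)\dd\mu(y).
\]
On $L^2(\mu)$ this operator is compact and positive semidefinite. Let $\kappa_1(\mu)\ge\kappa_2(\mu)\ge\ldots$ be its eigenvalues, continued by zeros if necessary, and let $\gamma(\mu)=\kappa_2(\mu)-\kappa_3(\mu)$. The operator is similar to the Markov operator with transition density $k(x,y)/d_\mu(x)\ge\ell$, which contracts the oscillation of a function by the factor $1-\ell$. Hence
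\begin{equation}\label{eq:top}
\kappa_1(\mu)=1,\qquad\kappa_2(\mu)\le1-\ell.
\end{equation}
If $\kappa_2(\mu)>0$, a \emph{Fiedler function} of $\mu$ is an $f\in C(\calX)$ with $\calT_\mu f=\kappa_2(\mu)f$ on $\calX$ and $\|f\|_{L^2(\mu)}=1$. The associated cluster is $\{f\ge0\}$. For an empirical measure, $I-\calT_\mu$ acts on $L^2(\mu)$ as the normalized graph Laplacian, and $f$ is the out-of-sample extension of its second eigenvector.

\subsection{Representation in feature space}
Let $\calH$ be the reproducing kernel Hilbert space of $k$ and $\Phi(x)=k(x,\cdot)$. The map $\Phi$ is continuous, $\calH$ is separable, and $\|u\|_\infty\le\|u\|_\calH$. Both $\Phi(x)$ and $d_\mu=\int\Phi\dd\mu$ lie in the unit ball of $\calH$. The map $J\colon\calH\to L^2(\mu)$, $Ju=u/\sqrt{d_\mu}$, satisfies
\[
JJ^*=\calT_\mu,\qquad J^*J=\calS_\mu:=\int\frac{\Phi(y)\otimes\Phi(y)}{d_\mu(y)}\dd\mu(y).
\]
Thus $\calS_\mu$ and $\calT_\mu$ have the same nonzero eigenvalues, and the Fiedler functions are given by
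\begin{equation}\label{eq:rep}
f=\frac{u}{\sqrt{\kappa_2(\mu)d_\mu}},\qquad\calS_\mu u=\kappa_2(\mu)u,\quad\|u\|_\calH=1.
\end{equation}
In particular, $\|f\|_\infty\le(\ell\kappa_2(\mu))^{-1/2}$.

\subsection{Relating the partitionings of two measures}
For a probability measure $\mu$ and a finite measure $\nu\ge0$ define
\[
\Lambda_\mu(y)=\Big(1,\ \Phi(y),\ \frac{\Phi(y)\otimes\Phi(y)}{d_\mu(y)}\Big),\qquad
D(\nu,\mu)=\Big\|\int\Lambda_\mu\dd(\nu-\mu)\Big\|.
\]
The norm is that of the Hilbert space $\bbR\oplus\calH\oplus\mathrm{HS}(\calH)$, where $\mathrm{HS}$ denotes the Hilbert--Schmidt operators. Note that $\|\Lambda_\mu(y)\|\le2/\ell$.

\begin{lemma}\label{lem:pert}
Let $\kappa_2(\mu)\ge c_0>0$ and $\gamma(\mu)>0$, and let $f$ be a Fiedler function of $\mu$. If $D=D(\nu,\mu)\le c_0\ell^2/12$, then $\nu\ne0$, and $\bar\nu=\nu/\nu(\calX)$ satisfies
\[
\sup_j|\kappa_j(\bar\nu)-\kappa_j(\mu)|\le6D/\ell^2\le c_0/2.
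\]
Moreover, every Fiedler function $\tilde f$ of $\bar\nu$ satisfies $\min_{s=\pm1}\|s\tilde f-f\|_\infty\le CD/\gamma(\mu)$, where $C$ depends only on $\ell$ and $c_0$.
\end{lemma}
\begin{proof}
We have $|\nu(\calX)-1|\le D<1$, so $\nu\neq0$ and $\bar D=D(\bar\nu,\mu)\le D+2D/\ell\le3D/\ell$. Also $\|d_{\bar\nu}-d_\mu\|_\infty\le\bar D$. In the decomposition
\[
\calS_{\bar\nu}-\calS_\mu=\int\frac{d_\mu-d_{\bar\nu}}{d_\mu}\,\frac{\Phi\otimes\Phi}{d_{\bar\nu}}\dd\bar\nu+\int\frac{\Phi\otimes\Phi}{d_\mu}\dd(\bar\nu-\mu),
\]
the first term lies between $\pm(\bar D/\ell)\calS_{\bar\nu}$ and the second has norm at most $\bar D$. Since $\|\calS_{\bar\nu}\|=1$, we obtain $\eta:=\|\calS_{\bar\nu}-\calS_\mu\|\le6D/\ell^2$. Weyl's inequality gives the first claim.

Let $u,\tilde u$ correspond to $f,\tilde f$ by \eqref{eq:rep}. Then $\|(\calS_\mu-\kappa_2(\mu))\tilde u\|_\calH\le2\eta$. By \eqref{eq:top}, the rest of the spectrum of $\calS_\mu$ has distance at least $\min\{\ell,\gamma(\mu)\}\ge\ell\gamma(\mu)$ from $\kappa_2(\mu)$. The component of $\tilde u$ orthogonal to $u$ therefore has norm at most $2\eta/(\ell\gamma(\mu))$, and $\min_s\|s\tilde u-u\|_\calH\le2\sqrt2\,\eta/(\ell\gamma(\mu))$. Finally, $(u,\kappa,d)\mapsto u/\sqrt{\kappa d}$ is Lipschitz on $[-1,1]\times[c_0/2,1]\times[\ell,1]$.
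\end{proof}

\section{Expectations of random clusters}\label{sec:exp}
\subsection{Modelling of the corruption}
A scenario $\omega$ describes the effects shared by all points, such as a calibration error or a loss rate. Given the scenario, the points are corrupted independently.
\begin{assumption}\label{ass:model}
Let $(\Omega,\Sigma,\bbP_\Omega)$ be a probability space and $R\in\mathbb{N}$. For $(\omega,x,\xi)\in\Omega\times\calX\times[0,1]$, let $\Xi(\omega,x,\xi)$ be a possibly empty sum of at most $R$ Dirac measures on $\calX$ which depends measurably on its arguments. The corrupted data set is
\[
\pi_n=\sum_{i=1}^n\Xi(\omega,x_i,\xi_i),
\]
where $\omega\sim\bbP_\Omega$, the $\xi_i$ are uniform on $[0,1]$, and $\omega,\xi_1,\xi_2,\ldots,x_1,x_2,\ldots$ are independent.
\end{assumption}
An empty sum is a lost point, one atom is a perturbed point, and further atoms are additional data. The probability of loss may depend on the location. The model analyzed in \cite[Section 5]{DW} is the case in which $\Xi$ is a single atom not depending on $\xi$. We write
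\[
\bbE[\Xi(\omega,x_1,\xi_1)\mid\omega]=a(\omega)\mu_\omega
\]
with $a(\omega)\ge0$ and a probability measure $\mu_\omega$, which need not have full support.

\subsection{Gauging}
As in \cite{DW}, signs are aligned by an inner product on the reference data. We take the uncorrupted clustering as the reference.
\begin{assumption}\label{ass:gap}
There are $c_0\in(0,1]$ and $x_\circ\in\calX$ with the following properties.
\begin{enumerate}
\item It holds $\gamma(P)\ge c_0$, and $P$ has a Fiedler function $g$ with $g(x_\circ)\ge c_0$.
\item For almost all $\omega$, it holds $a(\omega)\ge c_0$, $\kappa_2(\mu_\omega)\ge c_0$, and $\gamma=\gamma(\mu_\omega)>0$. Moreover, $\mu_\omega$ has a Fiedler function $f=f(\omega)$ with $\chi=\chi(\omega):=\int fg\dd P>0$.
\end{enumerate}
\end{assumption}
The first item only says that $\kappa_2(P)$ is positive and simple, and it names the two clusters. The random variables $\gamma$ and $\chi$ need not be bounded away from zero.

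Let $g_n$ and $f_n$ be Fiedler functions of $P_n$ and $\pi_n/\pi_n(\calX)$, each multiplied by $\min\{1,\sqrt{n\kappa_2}\}$ with its own eigenvalue $\kappa_2$. We set the function to zero if the data set is empty or $\kappa_2=0$. Signs are chosen such that
\[
g_n(x_\circ)\ge0,\qquad\int f_ng_n\dd P_n\ge0,
\]
and any remaining ambiguity is resolved measurably. The damping factor is not used in \cite{DW}. It changes no cluster and equals one unless $\kappa_2<1/n$. Its purpose is the bound
\begin{equation}\label{eq:damp}
\|f_n\|_\infty\le\sqrt{n/\ell}
\end{equation}
on degenerate data sets. The random clusters are $A=\{f\ge0\}$ and $A_n=\{f_n\ge0\}$.

\subsection{Coverage function and misclustering rate}
The coverage function and the expected misclustering rate, expressed as a fraction, are
\[
p(x)=\bbP_\Omega(x\in A),\qquad r=\bbE\big[P(\{g\ge0\}\triangle A)\big]=\|\ind_{\{g\ge0\}}-p\|_{L^1(P)}.
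\]

\subsection{Vorob'ev expectation}
We call a Borel set $V$ an \emph{upper set} of $p$ at level $t\in[0,1]$ if $\{p>t\}\subset V\subset\{p\ge t\}$. Let
\[
t^\star=\inf\Big\{t\in[0,1]\colon P(p>t)\le\int p\dd P\Big\}.
\]
A \emph{Vorob'ev expectation} is an upper set $V$ of $p$ at level $t^\star$ with $P(V)=\int p\dd P$. In all statements on this expectation we assume that $P$ has no atoms, so that $V$ exists, and we fix one such $V$. It need not be unique if $P(p=t^\star)>0$.

\subsection{ODF and spectral expectations}
For $Y\subset\calX$ let
\[
b^Y_A(x)=\dist(x,Y\setminus A)-\dist(x,Y\cap A),\qquad\dist(x,\emptyset):=\diam\calX.
\]
This function is bounded by $\diam\calX$, $2$-Lipschitz in $x$, and increasing in $A$. With
\[
F=\bbE[f],\qquad B=\bbE[b^\calX_A],
\]
the \emph{spectral expectation} \cite{DW} is $\{F\ge0\}$ and the \emph{ODF expectation} \cite{JS10} is $\{B\ge0\}$.

\section{Monte Carlo estimators}\label{sec:mc}
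Let $E_M$ denote the average over the first $M$ of a sequence of independent copies of $(\omega,\xi_1,\xi_2,\ldots)$. All copies use the same reference data. We fix one of the two choices
\[
Q_n=P\quad\text{(data space)}\qquad\text{or}\qquad Q_n=P_n\quad\text{(data set)}
\]
and let $Y_n$ be the support of $Q_n$. The estimators are
\[
\wh F=E_M[f_n],\qquad\wh p=E_M[\ind_{A_n}],\qquad\wh B=E_M[b^{Y_n}_{A_n}],
\]
the sets $\{\wh F\ge0\}$ and $\{\wh B\ge0\}$, and
\[
\wh r=E_M\big[Q_n(\{g_n\ge0\}\triangle A_n)\big]=\|\ind_{\{g_n\ge0\}}-\wh p\,\|_{L^1(Q_n)}.
\]
A \emph{Kovyazin mean} is any upper set $K$ of $\wh p$ with $|Q_n(K)-\int\wh p\dd Q_n|\le1/n$. On the data set, it selects the points of highest coverage, their number being the rounded mean cluster size. Ties may be broken in any way. We measure its error by
\[
e_{\mathrm V}=Q_n\big((K\triangle V)\setminus\{p=t^\star\}\big)+|Q_n(K)-P(V)|,
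\]
which does not depend on the choice of $V$.

If $P(p=t^\star)=0$, then $Q_n(K\triangle V)\le e_{\mathrm V}$ almost surely. In general, for $Q_n=P$, there is a Vorob'ev expectation $V'$ with $P(K\triangle V')\le2e_{\mathrm V}$. Indeed, let $V'$ agree with $V$ off $\{p=t^\star\}$ and with $K$ on this set. Its volume is then wrong by at most $e_{\mathrm V}$, which can be corrected within $\{p=t^\star\}$ because $P$ has no atoms.

\section{Consistency and error analysis}\label{sec:cons}
Assumptions~\ref{ass:kernel}--\ref{ass:gap} hold throughout. Unless stated otherwise, constants $c,C>0$ depend only on $\ell,c_0,R$, on the parameters $q,\alpha,\beta,L$ where these occur, and on $\diam\calX$ in statements about $B$.

For $Q_n=P$ let $\bbE_x=\bbE$, and for $Q_n=P_n$ let $\bbE_x=n^{-1}\sum_{i\le n}\bbE[\,\cdot\mid x_i=x]$. We write $\bbP_x$ for the corresponding probability. In both cases, every random function $h\ge0$ satisfies
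\begin{equation}\label{eq:palm}
\bbE\int h\dd Q_n=\int\bbE_x[h(x)]\dd P(x).
\end{equation}

\subsection{Error of a single clustering}
Set
\[
Z_n=D\Big(\frac{\pi_n}{na(\omega)},\mu_\omega\Big)+D(P_n,P)+\Big|\int fg\dd(P_n-P)\Big|.
\]
\begin{lemma}\label{lem:single}
For all $x\in\calX$, $t\ge0$, and almost all $\omega$,
\begin{equation}\label{eq:tail}
\bbP_x(Z_n\ge t\mid\omega)\le Ce^{-cnt^2}.
\end{equation}
Further, there are constants $c_1,C_1>0$ such that $n\ge2/c_0$ and $Z_n\le c_1$ imply $\|f_n\|_\infty\le C_1$, $\|g_n-g\|_\infty\le C_1Z_n$, and
\begin{equation}\label{eq:single}
\|f_n-f\|_\infty\le C_1Z_n/\gamma\qquad\text{if }C_1Z_n<\gamma\chi.
\end{equation}
In particular, $f_n\to f$ and $g_n\to g$ uniformly, almost surely.
\end{lemma}
\begin{proof}
Given $\omega$, each term of $Z_n$ is the norm of an average of $n$ independent centred Hilbert space-valued variables of norm at most $C$. Removing the $i$th summand changes it by at most $C/n$. The remainder is independent of $x_i$, has expected norm at most $Cn^{-1/2}$ by orthogonality, and has bounded differences $C/n$. McDiarmid's inequality yields \eqref{eq:tail}. The Borel--Cantelli lemma then gives $Z_n\to0$ almost surely.

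For small $c_1$, Lemma~\ref{lem:pert} applies to both data sets. Their second eigenvalues are at least $c_0/2\ge1/n$, so no damping occurs and $f_n,g_n$ are bounded by a constant. For one of the two signs we have $\|\pm g_n-g\|_\infty\le CZ_n<c_0$, and evaluation at $x_\circ$ shows that it is the positive one. Next choose $s=\pm1$ with $\|sf_n-f\|_\infty\le CZ_n/\gamma$. Then
\[
\Big|s\int f_ng_n\dd P_n-\chi\Big|\le\|sf_n-f\|_\infty\|g_n\|_\infty+\|f\|_\infty\|g_n-g\|_\infty+Z_n\le C_1Z_n/\gamma.
\]
If the right-hand side is smaller than $\chi$, the sign convention for $f_n$ forces $s=1$.
\end{proof}

\subsection{Error of the Monte Carlo averages}
The joint limit is handled by the following lemma. Its proof is the argument behind Maker's ergodic theorem \cite{Mak}.
\begin{lemma}\label{lem:double}
Let $\zeta,\eta_1,\eta_2,\ldots$ be independent, with the $\eta_m$ identically distributed. Let $e_n\ge0$ be measurable functions such that $e_n(\zeta,\eta_1)\to0$ almost surely and $\bbE\sup_ne_n(\zeta,\eta_1)<\infty$. Then, almost surely,
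\[
\lim_{n\to\infty}\ \sup_{M\ge1}\ \frac1M\sum_{m=1}^Me_n(\zeta,\eta_m)=0.
\]
\end{lemma}
\begin{proof}
Let $\bar e_N=\sup_{n\ge N}e_n$. By the strong law given $\zeta$, almost surely and for every $N$ the averages of $\bar e_N(\zeta,\eta_m)$ converge to $\bbE[\bar e_N(\zeta,\eta_1)\mid\zeta]$. These limits decrease to zero as $N\to\infty$. Given $\delta>0$, we thus find $N$ and $M_0$ such that the averages of $e_n$ are below $\delta$ for all $n\ge N$ and $M\ge M_0$. The finitely many averages with $M<M_0$ tend to zero as $n\to\infty$.
\end{proof}

For the rates we use that $F$, $p$, and $B$ are means of order-preserving transformations of $f$. Namely, $G=\bbE[\Psi_G(f)]$ for $G\in\{F,p,B\}$, where
\[
\Psi_F(\varphi)=\varphi,\qquad\Psi_p(\varphi)=\ind_{\{\varphi\ge0\}},\qquad\Psi_B(\varphi)=b^\calX_{\{\varphi\ge0\}}.
\]
We define the \emph{sensitivity} $W_G(x,t)=\int w_G(\omega,x,t)\dd\bbP_\Omega(\omega)$ through
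\[
w_G(\omega,x,t)=\min\big\{1,\ \Psi_G(f+t/\gamma)(x)-\Psi_G(f-t/\gamma)(x)\big\}+\ind_{\{\gamma\chi\le t\}}.
\]
It is increasing in $t\ge0$ and involves only the limit model. In particular,
\begin{equation}\label{eq:W}
\begin{aligned}
W_F(x,t)&=\bbE\min\{1,2t/\gamma\}+\bbP_\Omega(\gamma\chi\le t),\\
W_p(x,t)&\le\bbP_\Omega(|f(x)|\le t/\gamma)+\bbP_\Omega(\gamma\chi\le t).
\end{aligned}
\end{equation}
In the next estimate, $W_G$ enters linearly for every moment $q$. This is what allows us to avoid logarithmic losses.

\begin{proposition}\label{prop:moment}
Let $G\in\{F,p\}$, or let $G=B$ and $Q_n=P$. For all $q\ge2$ and $x\in\calX$,
\[
\big(\bbE_x|\wh G(x)-G(x)|^q\big)^{1/q}\le C\Big(M^{-1/2}+n^{-1/2}+\sum_{j\ge1}e^{-cj^2}W_G(x,jn^{-1/2})\Big).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:damp} we may assume $n\ge2/c_0$. We drop the index $G$ and take all norms with respect to $\bbP_x$. Let $G_n(x)=\bbE[\Psi(f_n)(x)\mid X_n]$. Given $X_n$, the summands of $\wh G(x)$ are independent with mean $G_n(x)$. Lemma~\ref{lem:single} and \eqref{eq:damp} give $\|\Psi(f_n)(x)\|_{L^q}\le C$. The Marcinkiewicz--Zygmund inequality, applied conditionally, yields
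\[
\|\wh G(x)-G_n(x)\|_{L^q}\le CM^{-1/2}.
\]
If $\|f_n-f\|_\infty\le t/\gamma$, then both $\Psi(f_n)$ and $\Psi(f)$ lie between $\Psi(f-t/\gamma)$ and $\Psi(f+t/\gamma)$. On $\{Z_n\le c_1\}$ both are bounded by a constant. Hence \eqref{eq:single} and \eqref{eq:damp} imply
\begin{equation}\label{eq:envelope}
\begin{aligned}
|\Psi(f_n)(x)-\Psi(f)(x)|&\le Cw(\omega,x,C_1Z_n)+C\sqrt n\,\ind_{\{Z_n>c_1\}}\\
&\le C\sum_{j\ge1}w(\omega,x,jn^{-1/2})\ind_{\{C_1\sqrt nZ_n\ge j-1\}}+C\sqrt n\,\ind_{\{Z_n>c_1\}}.
\end{aligned}
\end{equation}
For fixed $\omega$ the coefficients $w(\omega,x,jn^{-1/2})$ are deterministic, so \eqref{eq:tail} gives
\[
\bbE_x\big[|\Psi(f_n)(x)-\Psi(f)(x)|^q\mid\omega\big]^{1/q}\le C\sum_{j\ge1}e^{-cj^2}w(\omega,x,jn^{-1/2})+Cn^{-1/2}.
\]
Since $\omega$ is independent of $X_n$, Minkowski's integral inequality and Jensen's inequality bound $\|G_n(x)-G(x)\|_{L^q}$ by the $\bbP_\Omega$-integral of the left-hand side. The claim follows.
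\end{proof}

\subsection{Stability of upper sets}
The level of the Kovyazin mean is random and need not converge. The next lemma avoids estimating it. Its second part rests on the same volume comparison as the proof of \cite[Theorem 3.2]{HST}.
\begin{lemma}\label{lem:upper}
Let
\[
\delta_{n,M}=\|\wh p-p\|_{L^1(Q_n)}+\Big|\int p\dd(Q_n-P)\Big|+|Q_n(V)-P(V)|+\frac1n.
\]
Then, for all $s\in(0,1]$,
\begin{gather}
\int_{K\triangle V}|p-t^\star|\dd Q_n\le2\delta_{n,M},\qquad
e_{\mathrm V}\le Q_n(0<|p-t^\star|\le s)+\frac{3\delta_{n,M}}s,\label{eq:up1}\\
Q_n(K\triangle V)\le\delta_{n,M}+2Q_n(\{\wh p\ge t^\star\}\triangle V).\label{eq:up2}
\end{gather}
\end{lemma}
\begin{proof}
By the volume conditions, $|Q_n(K)-P(V)|$ and $|Q_n(K)-Q_n(V)|$ are at most $\delta_{n,M}$. Let $\hat t$ be the level of $K$. Pointwise,
\[
(p-t^\star)(\ind_V-\ind_K)=|p-t^\star|\ind_{K\triangle V},\qquad(\wh p-\hat t)(\ind_V-\ind_K)\le0.
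\]
Subtracting and integrating gives
\[
\int_{K\triangle V}|p-t^\star|\dd Q_n\le\|\wh p-p\|_{L^1(Q_n)}+|\hat t-t^\star|\,|Q_n(K)-Q_n(V)|\le2\delta_{n,M}.
\]
Markov's inequality gives the bound on $e_{\mathrm V}$. Finally, one of the sets $K$ and $U=\{\wh p\ge t^\star\}$ contains the other. Hence $Q_n(K\triangle U)=|Q_n(K)-Q_n(U)|\le\delta_{n,M}+Q_n(U\triangle V)$, and \eqref{eq:up2} follows from the triangle inequality.
\end{proof}

\subsection{Consistency of the expected clusterings}
\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{ass:kernel}--\ref{ass:gap} hold, and let $Q_n=P$ or $Q_n=P_n$. The following limits hold almost surely as $\min\{n,M\}\to\infty$.
\begin{enumerate}
\item $\|\wh F-F\|_\infty\to0$. If $P(F=0)=0$, then $Q_n(\{\wh F\ge0\}\triangle\{F\ge0\})\to0$.
\item Suppose that $P(f(\omega)=0)=0$ for almost all $\omega$. Then $\|\wh p-p\|_{L^1(Q_n)}\to0$. If also $P(g=0)=0$, then $\wh r\to r$.
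\item Suppose that $P$ has no atoms and $P(f(\omega)=0)=0$ for almost all $\omega$. Then $e_{\mathrm V}\to0$ for every choice of Kovyazin means.
\item Suppose that, for almost all $\omega$, every zero of $f(\omega)$ lies in the closures of both $\{f(\omega)>0\}$ and $\{f(\omega)<0\}$. Then $\|\wh B-B\|_\infty\to0$. If also $P(B=0)=0$, then $Q_n(\{\wh B\ge0\}\triangle\{B\ge0\})\to0$.
\end{enumerate}
\end{theorem}
\begin{remark}
No relation between $n$ and $M$ is required. In \cite[Theorem 5.6]{DW} the signs are chosen with knowledge of the limit. If we likewise choose the sign of $f_n$ to minimize $\|f_n-f\|_\infty$, then \eqref{eq:single} holds without its proviso, and the condition $\chi>0$ is not needed for Theorem~\ref{thm:cons}. The remaining parts of Assumptions~\ref{ass:kernel}--\ref{ass:gap} follow from the hypotheses made there, applied to the second eigenvalue.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:cons}]
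We repeatedly use the following fact. Suppose that $\wh\varphi\to\varphi$ uniformly, that $\varphi$ is independent of the reference data, and that $P(\varphi=0)=0$. Then, almost surely,
\begin{equation}\label{eq:level}
Q_n(\{\wh\varphi\ge0\}\triangle\{\varphi\ge0\})\to0.
\end{equation}
Indeed, for each rational $s>0$ the left-hand side is eventually at most $Q_n(|\varphi|\le s)$, which tends to $P(|\varphi|\le s)$. Unless stated otherwise, Lemma~\ref{lem:double} is applied with $\zeta=(x_i)_i$ and with the Monte Carlo samples as the $\eta_m$.
\begin{description}
\item[Item 1:] Lemma~\ref{lem:single} and \eqref{eq:damp} give $\|f_n-f\|_\infty\to0$ and
\[
\bbE\sup_n\|f_n-f\|_\infty\le C+C\sum_n\sqrt n\,\bbP(Z_n>c_1)<\infty.
\]
Thus $\sup_ME_M\|f_n-f\|_\infty\to0$ by Lemma~\ref{lem:double}. The strong law in the separable Banach space $C(\calX)$ gives $E_M[f]\to F$. The claim on the sets follows from \eqref{eq:level}.

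\item[Item 2:] With $p_M=E_M[\ind_A]$ we have
\[
\|\wh p-p\|_{L^1(Q_n)}\le E_M[Q_n(A_n\triangle A)]+\|p_M-p\|_{L^1(Q_n)}.
\]
By \eqref{eq:level} and Lemma~\ref{lem:double}, the first term tends to zero as $n\to\infty$, uniformly in $M$. For each $x$ we have $p_M(x)\to p(x)$ almost surely. For $Q_n=P$, the second term therefore tends to zero by Fubini's theorem and dominated convergence. For $Q_n=P_n$, it equals $n^{-1}\sum_{i\le n}|p_M(x_i)-p(x_i)|$. We apply Lemma~\ref{lem:double} with the roles of $n$ and $M$ exchanged, that is, with $\zeta=(\omega_m)_m$ and $\eta_i=x_i$. This shows that the term tends to zero as $M\to\infty$, uniformly in $n$. Finally,
\begin{equation}\label{eq:r}
|\wh r-r|\le\|\wh p-p\|_{L^1(Q_n)}+Q_n(\{g_n\ge0\}\triangle\{g\ge0\})+\Big|\int|\ind_{\{g\ge0\}}-p|\dd(Q_n-P)\Big|,
\end{equation}
and the last two terms vanish by \eqref{eq:level} and the strong law.

\item[Item 3:] Item 2 and the strong law give $\delta_{n,M}\to0$. By \eqref{eq:up1}, $\limsup e_{\mathrm V}\le P(0<|p-t^\star|\le s)$ for all rational $s\in(0,1]$. The right-hand side tends to zero with $s$.

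\item[Item 4:] Almost surely, $f_n\to f$ uniformly and the increasing sets $Y_n$ have dense union. The function $f$ takes both signs, being orthogonal to $\sqrt{d_{\mu_\omega}}$ in $L^2(\mu_\omega)$. Every point of $\{f>0\}$ is a limit of points $y_n\in Y_n\cap A_n$, and every accumulation point of a sequence $y_n\in A_n$ lies in $\{f\ge0\}$. By compactness,
\[
\dist(x,\{f\ge0\})\le\liminf_n\dist(x,Y_n\cap A_n)\le\limsup_n\dist(x,Y_n\cap A_n)\le\dist(x,\{f>0\}).
\]
The outer terms agree by hypothesis. The same argument applies to $Y_n\setminus A_n$, with $\{f\le0\}$ and $\{f<0\}$. Hence $b^{Y_n}_{A_n}\to b^\calX_A$ pointwise, and uniformly because of the common Lipschitz constant. These functions are bounded, so we conclude as for item 1.\qedhere
\end{description}
\end{proof}

\subsection{Convergence rates for the expected clusterings}
Fix $\alpha\in(0,1]$ and $\beta,L>0$. Set $t_F=t_B=0$ and $t_p=t^\star$. We consider the sensitivity and margin conditions
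\begin{align}
\sup_{x\in\calX}W_G(x,t)&\le Lt^\alpha\qquad\text{for all }t>0,\tag{S}\label{eq:S}\\
P(|G-t_G|\le s)&\le Ls^\beta\qquad\text{for all }s>0.\tag{M}\label{eq:M}
\end{align}
For example, suppose that $\gamma\chi$ is bounded away from zero. Then \eqref{eq:S} holds with $\alpha=1$ for $F$. It holds with $\alpha=1$ for $p$ if the variables $f(x)$ have uniformly bounded densities near zero. It holds with $\alpha=1$ for $B$ if, for small $t$ and uniformly in $\omega$, every point of $\{|f|\le t\}$ is within distance $Ct$ of both $\{f>t\}$ and $\{f<-t\}$. By \eqref{eq:W}, small gaps are admissible as long as they are rare enough.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{ass:kernel}--\ref{ass:gap} hold, let $Q_n=P$ or $Q_n=P_n$, and for $n,M\ge1$ set
\[
\varepsilon=n^{-\alpha/2}+M^{-1/2}.
\]
\begin{enumerate}
\item If $F$ satisfies \eqref{eq:S}, then $\bbE\|\wh F-F\|_\infty\le C\varepsilon$.
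\item Suppose that
\begin{equation}\label{eq:Sint}
\int W_p(x,t)\dd P(x)\le Lt^\alpha\qquad\text{for all }t>0.
\end{equation}
Then $\bbE\|\wh p-p\|_{L^1(Q_n)}\le C\varepsilon$. If also $P(|g|\le t)\le Lt^\alpha$ for all $t>0$, then $\bbE|\wh r-r|\le C\varepsilon$.
\item Let $G=F$, or let $G=B$ and $Q_n=P$. If $G$ satisfies \eqref{eq:S} and \eqref{eq:M}, then
\[
\bbE\,Q_n(\{\wh G\ge0\}\triangle\{G\ge0\})\le C\varepsilon^\beta.
\]
\item Let $P$ have no atoms. If \eqref{eq:Sint} holds, then for all $s\in(0,1]$
\begin{equation}\label{eq:Vweak}
\bbE\int_{K\triangle V}|p-t^\star|\dd Q_n\le C\varepsilon,\qquad\bbE\,e_{\mathrm V}\le P(0<|p-t^\star|\le s)+\frac{C\varepsilon}s.
\end{equation}
If $p$ satisfies \eqref{eq:S} and \eqref{eq:M}, then
\begin{equation}\label{eq:Vrate}
\bbE\,Q_n(K\triangle V)\le C\varepsilon^{\min\{\beta,1\}}.
\end{equation}
\end{enumerate}
The constant $C$ depends only on $\ell,c_0,R,\alpha,\beta,L$ and, for $G=B$, on $\diam\calX$.
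\end{theorem}
\begin{remark}
The proof of \cite[Theorem 5.6]{DW} contains an almost sure bound $C(n^{-1/2}+M^{-1/2})$ for the mean eigenfunction. Unless $f$ is deterministic, letting $n\to\infty$ in such a bound contradicts the law of the iterated logarithm. Item 1 shows that this order is correct in expectation.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We may again assume $n\ge2/c_0$.
\begin{description}
\item[Item 1:] Since $w_F$ does not depend on $x$, \eqref{eq:envelope} and \eqref{eq:tail} give $\bbE\|f_n-f\|_\infty\le Cn^{-\alpha/2}$. It remains to bound $E_M[f]-F$. Write $f^m=f(\omega_m)$, and let $\zeta_m,\zeta'_m$ be independent standard normal variables. Gaussian symmetrization \cite{LT} gives
\[
\bbE\|E_M[f]-F\|_\infty\le\frac CM\bbE\Big\|\sum_m\zeta_mf^m\Big\|_\infty\le\frac CM\Big(\bbE\Big|\sum_m\zeta_mf^m(x_\circ)\Big|+2\,\bbE\sup_x\sum_m\zeta_mf^m(x)\Big).
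\]
The first expectation in the bracket is at most $C\sqrt M$. By \eqref{eq:rep}, there are $u_m,d_m$ in the unit ball of $\calH$ with
\[
|f^m(x)-f^m(y)|^2\le C\big(|u_m(x)-u_m(y)|^2+|d_m(x)-d_m(y)|^2\big).
\]
Given the $\omega_m$, the Sudakov--Fernique inequality thus bounds the second expectation by $C\,\bbE\|\sum_m(\zeta_mu_m+\zeta'_md_m)\|_\calH\le C\sqrt{2M}$.

\item[Item 2:] The first claim follows by integrating Proposition~\ref{prop:moment} with $q=2$ and using \eqref{eq:palm}. For the second we use \eqref{eq:r}, whose last term has expectation at most $n^{-1/2}$. By \eqref{eq:palm} and Lemma~\ref{lem:single}, the middle term has expectation at most
\[
\int\bbP_x\big(Z_n\ge\min\{c_1,|g(x)|/C_1\}\big)\dd P(x)\le Ce^{-cn}+C\int e^{-cng^2}\dd P\le Cn^{-\alpha/2}.
\]

\item[Item 3:] We also allow $G=p$ here. Under \eqref{eq:S}, Proposition~\ref{prop:moment} with $q=\beta+2$ gives $\bbE_x|\wh G(x)-G(x)|^q\le C\varepsilon^q$ for all $x$. A point of $\{\wh G\ge t_G\}\triangle\{G\ge t_G\}$ satisfies $|\wh G(x)-G(x)|\ge|G(x)-t_G|$. We apply \eqref{eq:palm}, and Markov's inequality on each of the sets $\{2^j\varepsilon<|G-t_G|\le2^{j+1}\varepsilon\}$. With \eqref{eq:M}, this yields
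\begin{equation}\label{eq:peel}
\bbE\,Q_n(\{\wh G\ge t_G\}\triangle\{G\ge t_G\})\le L\varepsilon^\beta+C\sum_{j\ge0}2^{-jq}(2^{j+1}\varepsilon)^\beta\le C\varepsilon^\beta.
\end{equation}

\item[Item 4:] Item 2 gives $\bbE\,\delta_{n,M}\le C\varepsilon$, so \eqref{eq:Vweak} follows from \eqref{eq:up1}. Condition \eqref{eq:S} implies \eqref{eq:Sint}. Under \eqref{eq:M}, the sets $V$ and $\{p\ge t^\star\}$ differ by a $P$-null set, which is almost surely $Q_n$-null. Hence \eqref{eq:up2} and \eqref{eq:peel} give $\bbE\,Q_n(K\triangle V)\le C(\varepsilon+\varepsilon^\beta)$.\qedhere
\end{description}
\end{proof}

For the Gaussian similarity function, several of the hypotheses hold automatically.
\begin{corollary}\label{cor:gauss}
Let Assumptions~\ref{ass:kernel}--\ref{ass:gap} hold with $\calX\subset\bbR^d$ and $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$, and let $P$ have a bounded Lebesgue density. Then all conclusions of items 1--3 of Theorem~\ref{thm:cons} hold. Moreover, there is $\beta_0\in(0,1]$ with the following property. If $\bbE[(\gamma\chi)^{-\alpha}]<\infty$ for some $\alpha\in(0,\beta_0]$, then the conclusions of items 1 and 2 of Theorem~\ref{thm:rates}, of item 3 for $G=F$ and $\beta=\beta_0$, and \eqref{eq:Vweak} hold. Here $\beta_0$ and the constants may depend on the model, but not on $n$ and $M$.
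\end{corollary}
\begin{proof}
By \eqref{eq:W}, Markov's inequality, and the boundedness of $\chi$, it suffices to show
\begin{equation}\label{eq:sublevel}
P(|\varphi|\le s)\le Cs^{\beta_0}\qquad\text{uniformly for }\varphi\in\{g,F,f(\omega)\}.
\end{equation}
Take a ball in $\bbR^d$ containing $\calX$, and a bounded convex neighbourhood $U\subset\mathbb{C}^d$ of it. If $U$ is thin enough, the holomorphic extension of $k(\cdot,y)$ has real part at least $c>0$ on $U$ for all $y\in\calX$, and so does every $d_\mu$. The eigenvalue equation then extends $g$ and $f(\omega)$, and hence $F$, to uniformly bounded holomorphic functions on $U$. Further, $\|g\|_\infty,\|f(\omega)\|_\infty\ge1$, and $F\ne0$ because $\int Fg\dd P=\bbE\chi>0$. All these functions therefore lie in the family $\mathcal F$ of holomorphic $\varphi$ on $U$ which are real at real points and satisfy $|\varphi|\le C$ and $\max_\calX|\varphi|\ge c$. This family is compact by Montel's theorem.

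For each $(\varphi,x)\in\mathcal F\times\calX$, there are $j\ge0$ and a real unit vector $v$ with $\partial_v^j\varphi(x)\ne0$. Then $|\partial_v^j\tilde\varphi|\ge c'>0$ on a real ball around $x$, for all $\tilde\varphi$ in a neighbourhood of $\varphi$. If $j=0$, the set $\{|\tilde\varphi|\le s\}$ misses this ball for $s<c'$. If $j\ge1$, we use the sublevel set estimate \cite[Section 2]{CCW}: a smooth real function $h$ with $|h^{(j)}|\ge c'$ on an interval satisfies $|\{|h|\le s\}|\le C_j(s/c')^{1/j}$. We apply it on the lines parallel to $v$ and use Fubini's theorem. A finite cover of $\mathcal F\times\calX$ yields \eqref{eq:sublevel}.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}
\subsection{Rotated data on a circle}
In this subsection an \emph{estimator} is any measurable, possibly randomized, function of $x_1,\ldots,x_n$ and $\omega_1,\ldots,\omega_M$. It may use $k$, $\Xi$, and $x_\circ$, but it has access to $P$ and $\bbP_\Omega$ only through the samples.

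\begin{theorem}\label{thm:lower}
Let $\calX\subset\bbR^2$ be the unit circle, $k$ the Gaussian similarity function with any $\sigma>0$, and $\alpha,\beta\in(0,1]$. Consider any row of the following table.
\begin{center}
\begin{tabular}{llll}
target&hypotheses&error&rate\\\hline
$p$&\eqref{eq:Sint}&$L^1(P)$&$n^{-\alpha/2}+M^{-1/2}$\\
$V$&\eqref{eq:S}, \eqref{eq:M} for $p$&$P(\cdot\triangle\cdot)$&$n^{-\alpha\beta/2}+M^{-\beta/2}$\\
$F$&\eqref{eq:S} with $\alpha=1$&$\|\cdot\|_\infty$&$n^{-1/2}+M^{-1/2}$\\
$\{F\ge0\}$ or $\{B\ge0\}$&\eqref{eq:S} with $\alpha=1$, \eqref{eq:M}&$P(\cdot\triangle\cdot)$&$n^{-\beta/2}+M^{-\beta/2}$
\end{tabular}
\end{center}
There are $c_0,L,c>0$, depending only on $\sigma,\alpha,\beta$, such that the following holds for all $n,M\ge1$. There are a mechanism $\Xi$ with $R=1$ and two pairs $(P,\bbP_\Omega)$, with $P$ atomless, which satisfy Assumptions~\ref{ass:kernel}--\ref{ass:gap} and the listed hypotheses, and every estimator has expected error at least $c$ times the listed rate for one of the two pairs.
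\end{theorem}
\begin{proof}
We parametrize $\calX$ by the angle $x\in\bbR/2\pi\mathbb{Z}$. Let $\lambda$ be the uniform distribution and $|x|_\pi=\dist(x,\pi\mathbb{Z})$. Constants may depend on $\sigma,\alpha,\beta$.
\begin{description}
\item[The basic measure:] The integral operator $\mathcal K$ with kernel $k$ on $L^2(\lambda)$ has the eigenfunctions $\cos jx$ and $\sin jx$. Its eigenvalues are $k_j=e^{-1/\sigma^2}I_j(1/\sigma^2)$, with the modified Bessel functions $I_j$, and they are positive and strictly decreasing. Let $\rho(x)=1-\eta_1\cos2x$. Then $d_{\rho\lambda}=k_0-\eta_1k_2\cos2x$, and $\calT_{\rho\lambda}$ is unitarily equivalent to $m\mathcal Km$ with the multiplier
\[
m=\sqrt{\rho/d_{\rho\lambda}}=k_0^{-1/2}\Big(1-\frac{\eta_1}2\Big(1-\frac{k_2}{k_0}\Big)\cos2x\Big)+O(\eta_1^2).
\]
At $\eta_1=0$ the second eigenvalue $k_1/k_0$ is double. On its eigenspace, in the basis $\sqrt2\cos$, $\sqrt2\sin$, the derivative of $m\mathcal Km$ with respect to $\eta_1$ is
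\[
\frac{k_1}{2k_0}\Big(1-\frac{k_2}{k_0}\Big)\operatorname{diag}(-1,1).
\]
By first-order perturbation theory \cite{Kat}, $\gamma(\rho\lambda)>0$ for small $\eta_1>0$, and a Fiedler function $\varphi_0$ tends to $\sqrt2\sin$ in $L^2$ as $\eta_1\to0$. The eigenvalue equation upgrades this to convergence in $C^1$. The operator commutes with $x\mapsto-x$ and $x\mapsto x+\pi$, so by simplicity $\varphi_0$ changes sign under both maps. We fix a sufficiently small $\eta_1$. Then, in particular, $1\le\varphi_0(x)/\sin x\le2$.

\item[The models:] For $\vartheta\in(0,1]$ and small $\eta_2>0$ and $\tau\ge0$, let
\[
\psi(x)=1+\eta_2(|\sin x|^{\vartheta-1}-1)\ge1,\qquad P_\tau=N_\tau^{-1}\psi\,\rho(\cdot-\tau)\lambda,
\]
where $N_\tau$ normalizes. Every arc of length $s$ has $P_\tau$-measure at most $Cs^\vartheta$, and $P_0([0,s])\ge cs^\vartheta$ for $s\le1$. The mechanism $\Xi$ keeps a point $x$ with probability $1/\psi(x)$ and rotates it by $\omega\in\bbR$. We take $\omega=\delta+\theta$, with small $\delta\ge0$ and with $\theta$ following one of three symmetric laws on $[-\pi/8,\pi/8]$:
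\[
\text{(I) density }\tfrac8\pi\cos^2(4\theta),\qquad\text{(II) density proportional to }|\theta|^{\alpha-1},\qquad\text{(III) }\theta=0.
\]
With $h=\tau+\delta$, we get $a(\omega)=1/N_\tau$ and $\mu_\omega=\rho(\cdot-h-\theta)\lambda$. In particular, $\gamma=\gamma(\rho\lambda)$ is constant.

For small $\eta_2$ and $\tau$, the measure $P_\tau$ is close to $\rho\lambda$ in total variation. By Lemma~\ref{lem:pert}, $\gamma(P_\tau)\ge\gamma/2$ and $g$ is uniformly close to $\varphi_0$, where we take $x_\circ=\pi/2$. The integral $\int\varphi_0(\cdot-h-\theta)g\dd P_\tau$ is then close to $\cos(h+\theta)$, and hence at least $1/2$. So Assumptions~\ref{ass:kernel}--\ref{ass:gap} hold with a fixed $c_0$, and
\[
f=\varphi_0(\cdot-h-\theta),\qquad A=[h+\theta,h+\theta+\pi],\qquad\chi\ge1/2.
\]

\item[Sensitivity:] Since $\{|f|\le t\}\subset\{|x-h-\theta|_\pi\le Ct\}$, condition \eqref{eq:S} holds with exponent $1$ for $F$ and $B$. For $p$ it holds with exponent $1$ under (I) and with exponent $\alpha$ under (II). Condition \eqref{eq:Sint} holds with exponent $\vartheta$ under all three laws. As $W_G\le2$, these conditions also hold with any smaller exponent.

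\item[Margins:] Each $G\in\{F,p,B\}$ has the form $G_0(\cdot-h)$. Under (I) and (II), the functions $F_0$, $B_0$, and $p_0-1/2$ change sign under $x\mapsto-x$ and $x\mapsto x+\pi$, so it suffices to study them on $[0,\pi/2]$. There, $p_0(x)-1/2=\bbP(0\le\theta\le x)$ is at least $cx$ under (I) and at least $cx^\alpha$ under (II). Next, $F_0(x)\ge cx$, because $F_0(0)=0$ and $F_0$ is $C^1$-close to $\sqrt2\,\bbE[\cos\theta]\sin$. Finally, $b^\calX_{[0,\pi]}(x)=2\sin(x/2)$ for $|x|\le\pi/2$. Thus $B_0'\ge c$ on $[0,\pi/4]$, and $B_0\ge2\sin(\pi/16)$ on $[\pi/4,\pi/2]$, so that $B_0(x)\ge cx$.

Every half circle has $P_\tau$-measure $1/2$, since the density is $\pi$-periodic. Hence $t^\star=1/2$, and all three set-valued expectations equal $[h,h+\pi]$ up to its endpoints. Condition \eqref{eq:M} holds with exponent $\vartheta$ for all three functions under (I), and with exponent $\vartheta/\alpha$ for $p$ under (II).

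\item[Testing:] The density ratio of $P_\tau$ and $P_0$ is $1+O(\tau)$, so their squared Hellinger distance is at most $C\tau^2$. The square root of the density (I) is Lipschitz on $\bbR$, so a shift by $\delta$ has squared Hellinger distance at most $C\delta^2$. We compare $(\tau,\delta)=(0,0)$ with $(c'n^{-1/2},0)$ or, under (I), with $(0,c'M^{-1/2})$. For small $c'$, the two laws of the observations have total variation distance at most $1/2$, and $P_\tau\ge P_0/2$. By Le Cam's two-point argument \cite[Chapter 2]{Tsy}, the larger of the two expected errors is at least a constant times the distance between the two targets, measured with $P_0$ or in the supremum norm.

It suffices to obtain the two terms of each rate separately. The distance between $[0,\pi]$ and $[h,h+\pi]$ is at least $ch^\vartheta$. Law (I) with $\vartheta=\beta$ therefore gives the last row and the term $M^{-\beta/2}$ for $V$. Law (II) with $\vartheta=\alpha\beta$ gives the term $n^{-\alpha\beta/2}$ for $V$. Law (III) with $\vartheta=\alpha$ gives the term $n^{-\alpha/2}$ for $p=\ind_{[h,h+\pi]}$. Law (I) with $\vartheta=1$ gives the remaining terms, because $\|p_0(\cdot-h)-p_0\|_{L^1(P_0)}\ge ch$ and $\|F_0(\cdot-h)-F_0\|_\infty\ge F_0(h)\ge ch$.\qedhere
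\end{description}
\end{proof}
For $\alpha=\beta=1$ we have $\psi=1$, and no data are lost. The order $n^{-1/2}+M^{-1/2}$ is thus optimal already within the setting of \cite{DW}.

\subsection{Three parallel segments}
We show that the conditions on the zeros of $f$ in Theorem~\ref{thm:cons} cannot be omitted. Let $P$ be uniform on $\calX=\{-1,0,1\}\times[0,\delta]$, let $k$ be Gaussian, let $\Xi(\omega,x,\xi)=\delta_x$, and take $Q_n=P$. Then $\calT_P$ is a tensor product. With $z=e^{-1/(2\sigma^2)}$, its three-point factor has the eigenvalues
\[
1>\frac{1-z^4}{1+z+z^4}>\frac{1+z^4}{1+z+z^4}-\frac{2z}{1+2z},
\]
and the middle one has the eigenvector $(-1,0,1)$. By \eqref{eq:top}, the second eigenvalue of the other factor tends to zero with $\delta$. For small $\delta$, the eigenvalue $\kappa_2(P)$ is therefore simple, and $f=g$ has the sign of the first coordinate, where we take $x_\circ=(1,0)$. Assumptions~\ref{ass:kernel}--\ref{ass:gap} and those of \cite[Theorem 5.6]{DW} hold. The middle segment $N$ is contained in $A$, and $|B|\ge1$ everywhere.

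For $n\ge2$, the restriction of $g_n$ to $N$ is almost surely a positive function times a nontrivial linear combination of one-dimensional Gaussians with distinct centres. It thus has finitely many zeros. Reflecting the first coordinate preserves the law of the data. With probability tending to one, it changes the sign of $g_n$ on $N$, since the eigenvalue is then simple and $g_n(1,0)>0>g_n(-1,0)$. Hence
\[
\bbE\,P(N\cap\{g_n<0\})\to P(N)/2=1/6.
\]
With probability tending to one we also have $f_n=g_n$ for all samples, so that $\wh p=\ind_{\{g_n\ge0\}}$ and $\{\wh B\ge0\}=\{g_n\ge0\}$. On the other hand, $p=\ind_A$ and $\{B\ge0\}=A$. Thus neither the coverage function nor the ODF expectation is estimated consistently, and the corresponding assertions of \cite[Theorem 5.6]{DW} need an additional hypothesis.

\section{Conclusion}\label{sec:concl}
Under the stated conditions on zero sets, the Monte Carlo summaries of a spectral bi-clustering are consistent for general similarity functions and for perturbed, missing, and additional data. This includes the Vorob'ev expectation and the versions computed on the reference data. The error bounds for the coverage function and the Vorob'ev expectation are minimax optimal for all $\alpha,\beta\in(0,1]$. They show that $M\asymp n^\alpha$ samples suffice to reach the accuracy permitted by the data.

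Some questions remain. For the ODF expectation with distances computed on the data set we prove consistency but no rate. We give no lower bound for the misclustering rate, for $\beta>1$, or for the ODF and spectral expectations with $\alpha<1$. Finally, as in \cite{DW,VBB}, the similarity function is fixed and bounded away from zero.

\begin{thebibliography}{99}
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35:608--633, 2007.
\bibitem{CCW} A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.
\bibitem{CGR} A. Cuevas, W. Gonz\'alez-Manteiga, and A. Rodr\'iguez-Casal. Plug-in estimation of general level sets. \emph{Aust. N. Z. J. Stat.}, 48:7--19, 2006.
\bibitem{DW} J. D\"olz and J. Weygandt. Quantifying uncertainty in spectral clusterings: expectations for perturbed and incomplete data. arXiv:2505.17819, 2025.
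\bibitem{HST} P. Heinrich, R. S. Stoica, and V. C. Tran. Level sets estimation and Vorob'ev expectation of random compact sets. \emph{Spatial Statistics}, 2:47--61, 2012. Numbering as in arXiv:1006.5135.
\bibitem{JS10} H. K. Jankowski and L. I. Stanberry. Expectations of random sets and their boundaries using oriented distance functions. \emph{J. Math. Imaging Vision}, 36:291--303, 2010.
\bibitem{JS12} H. K. Jankowski and L. I. Stanberry. Confidence regions for means of random sets using oriented distance functions. \emph{Scand. J. Stat.}, 39:340--357, 2012.
\bibitem{Kat} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.
\bibitem{Kov} S. A. Kovyazin. On the limit behavior of a class of empirical means of a random set. \emph{Theory Probab. Appl.}, 30:814--820, 1986.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Mak} P. T. Maker. The ergodic theorem for a sequence of functions. \emph{Duke Math. J.}, 6:27--30, 1940.
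\bibitem{Mol98} I. Molchanov. A limit theorem for solutions of inequalities. \emph{Scand. J. Stat.}, 25:235--242, 1998.
\bibitem{RV} P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. \emph{Bernoulli}, 15:1154--1178, 2009.
\bibitem{RBD} L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. \emph{J. Mach. Learn. Res.}, 11:905--934, 2010.
\bibitem{SWY} G. Schiebinger, M. J. Wainwright, and B. Yu. The geometry of kernelized spectral clustering. \emph{Ann. Statist.}, 43:819--846, 2015.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VBB} U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. \emph{Ann. Statist.}, 36:555--586, 2008.
\bibitem{ZXS} R. Zhao, S. Xue, and Y. Sun. On uniform consistency of spectral embeddings. arXiv:2304.12551, 2023.
\end{thebibliography}

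\end{document}
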